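# On ordering the columns of a matrix so that every prefix has large volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a matrix $A\in\mathbb R^{m\times n}$, we look for one order of its columns in which, for every $k$, the first $k$ columns have nearly the largest volume of any $k$ columns. The Greedy algorithm produces an order, but can lose a factor $k^{k/2}$. Nikolov's algorithm loses only $e^{k/2}$, but must be told $k$. We show that the best loss achievable by one order is $2^{\Theta(k)}$. We give a deterministic polynomial time algorithm that loses at most $8^k$ for all $k$ simultaneously. We prove that a loss of $O(1.81^k)$ cannot be guaranteed, even with randomization and unlimited computation, so no order can match Nikolov's bound. We also show that every matrix has a random order whose loss has geometric mean at most $e^{\pi^2k/12}<2.28^k$ for every $k$. Finally, the worst-case loss of Greedy is exactly Hadamard's maximal determinant of order $k$.

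*Keywords:* Subset selection, Maximum volume sub-matrix, Column pivoting, Incremental approximation

## 1. Introduction

For a small $\epsilon>0$, take the three plane vectors

$$u=\begin{bmatrix}1\\0\end{bmatrix},\qquad v_\pm=(1-\epsilon)\begin{bmatrix}\cos\epsilon\\ \pm\sin\epsilon\end{bmatrix}.$$

The longest is $u$, while the pair of largest area is $\{v_+,v_-\}$. If we begin with $u$, we can reach only about half of that area. If we begin with $v_+$, we lose almost nothing in the first step and nothing in the second. Thus the optimal sets of different sizes need not be nested, and a small early sacrifice can pay off later. We ask how large a sacrifice is needed to serve all sizes at once.

Let $A$ have rank $R$, and let $OPT_k$ be the largest volume of a parallelepiped spanned by $k$ of its columns. An *order* is a sequence of $R$ linearly independent columns, and its *prefix* $S_k$ is the set of the first $k$. We define the *ratio* and the *logarithmic loss* of the order at $k$ as

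$$\frac{OPT_k}{\mathrm{Vol}(S_k)}\qquad\text{and}\qquad \ell_k=\ln\frac{OPT_k^2}{\mathrm{Vol}(S_k)^2}.$$

For a random order, the ratio is the geometric mean $\exp(\mathbb E\ell_k/2)$. The arithmetic mean of the volume would say little, since one can start with an optimal $k$-set with probability $1/(k(k+1))$. We want bounds that depend only on $k$.

### 1.1. Greedy and pivoted QR factorizations

A pivoted QR factorization fixes one permutation of the columns, and the number of columns to keep is often decided afterwards. The pivoting rule of Businger and Golub [1] repeatedly takes the column farthest from the span of those already taken. Çivril and Magdon-Ismail [2] analyzed this rule, under the name Greedy, for the problem MAX-VOL of finding $k$ columns of largest volume. They placed its worst-case ratio between $2^{k-1}$ and $k!$, and conjectured the former.

Since Greedy uses $k$ only to stop, their theorem also says that every matrix has one order with ratio at most $k!$ for all $k$. Gollapudi, Mahabadi and Sivashankar [6] improved the bound to $(1+\sqrt k)^k$, and Packer [12] had a bound of the same form for simplices. The conjecture would have given an order with ratio $2^{O(k)}$, but an example of Di Summa, Eisenbrand, Faenza and Moldenhauer [5] shows that Greedy has no such guarantee. We know of no previous work on whether some other order does.

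### 1.2. Selecting a prescribed number of columns

When $k$ is given, MAX-VOL is NP-hard to approximate within $c^k$ for some $c>1$ [3,5]. Nikolov achieved the ratio $e^{k/2}\approx1.65^k$ by comparing his solution with an enclosing ellipsoid. We use his result in that form.

**Theorem 1** ([11, Sections 4 and 5]). *There is a deterministic polynomial time algorithm which, given a rational matrix $X$ and $1\le L\le\operatorname{rank}X$, returns $L$ columns $B$ of $X$ such that*

$$\mathrm{Vol}(B)^2\ge e^{-(L-1)}\alpha_1^2\cdots\alpha_L^2,$$

*where $\alpha_1\ge\alpha_2\ge\cdots$ are the semi-axes of some origin-centered ellipsoid, in the column space of $X$, that contains all columns of $X$.*

The factor in [11] is $e^{-\epsilon}L!/L^L$ for arbitrarily small $\epsilon$. It exceeds $e^{-(L-1)}$ when $L\ge2$ and $\epsilon\le1/4$. For $L=1$, take the longest column and a ball. The sets returned for different $L$ may be disjoint.

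### 1.3. Nested selections

Nested sets can be obtained from determinantal measures. If the rows of $V$ are an orthonormal basis of a $j$-dimensional subspace $E\subseteq\mathbb R^b$, then $\pi_E(U)=\det(V_U)^2$ is a probability distribution on the $j$-subsets $U$ of $\{1,\dots,b\}$. Lyons' stochastic domination theorem and Strassen's theorem give the following.

**Theorem 2** ([10,14]). *If $E\subseteq E'$, then $U\sim\pi_E$ and $U'\sim\pi_{E'}$ can be coupled so that $U\subseteq U'$.*

Shah and Urschel [13] used such couplings to find row permutations with polynomial growth in Gaussian elimination. Grigori and Xue [7] study incremental column selection by conditional determinantal measures. For our objective, Theorem 2 alone gives the ratio $\binom nk^{1/2}$ (Lemma 12), which grows with $n$. We also borrow the use of geometrically growing phases from incremental approximation algorithms; see for example [9].

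### 1.4. Our contributions

Our main results are the following.

(i) An order with ratio at most $8^k$ for every $k$ can be computed in deterministic polynomial time (Theorem 8).

(ii) The ratio $O(1.81^k)$ cannot be guaranteed by any order, deterministic or random (Theorem 5). No complexity assumption is involved.

(iii) Every matrix has a random order with ratio at most $e^{\pi^2k/12}<2.28^k$ for every $k$ (Theorem 11). This is an existence result.

Result (i) removes the logarithm from the exponent of the previous bound $2^{O(k\log k)}$, and (ii) shows that this is optimal up to the base. Since $1.81>\sqrt e$, an all-powerful algorithm that does not know $k$ has a worse guarantee than a polynomial time algorithm that does. We do not determine the optimal base. For comparison, we also find the exact ratio of Greedy for every $k$ (Theorem 4).

### 1.5. Preliminaries and notation

We identify a set of columns with the matrix it forms. We write $X/S$ for the matrix obtained by projecting the columns of $X$ onto $\mathrm{span}(S)^\perp$. For disjoint $S$ and $U$, we have $\mathrm{Vol}(S\cup U)=\mathrm{Vol}(S)\mathrm{Vol}(U/S)$. Let $\sigma_i(X)$ be the $i$th largest singular value, and put

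$$P_k(X)=\sigma_1(X)^2\cdots\sigma_k(X)^2,\qquad P_0(X)=1.$$

We use the following standard facts [8]. Deleting columns or projecting does not increase any singular value. We have $P_k(XY)\le P_k(X)P_k(Y)$. If $X-X'$ has rank at most $s$, then $\sigma_i(X')\ge\sigma_{i+s}(X)$. In particular,

$$P_{k-s}(X/S)\ge P_k(X)/P_s(X)\qquad\text{when }|S|=s\le k\le\operatorname{rank}X.\tag{1}$$

Let $H(x)=-x\ln x-(1-x)\ln(1-x)$. The next observation lets us compare an order with an arbitrary set of columns.

**Lemma 3.** *For any order and any $k$ linearly independent columns $W$, there is an orthonormal basis $u_1,\dots,u_k$ of $\mathrm{span}(W)$ with $u_i\perp S_{i-1}$ for all $i$. The matrix $M=[\langle u_i,w\rangle]_{i\le k,\,w\in W}$ satisfies $|\det M|=\mathrm{Vol}(W)$.*

**Proof.** Choose $u_k,\dots,u_1$ in turn. The vector $u_i$ must satisfy $(i-1)+(k-i)=k-1$ homogeneous linear conditions in a space of dimension $k$. The columns of $M$ are the coordinates of $W$ in this basis. □

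### 1.6. Organization of the paper

Section 2 contains the lower bounds, first for Greedy and then for all orders. Section 3 gives the algorithm, the random order and two consequences. Section 4 lists open problems.

## 2. Lower bounds for column orders

### 2.1. The exact ratio of Greedy

Let $\mathrm{Had}(k)$ be the largest determinant of a $k\times k$ matrix with entries in $[-1,1]$. It lies between $\sqrt{k!}$ and $k^{k/2}$, and equals $k^{k/2}$ when a Hadamard matrix of order $k$ exists.

**Theorem 4.** *The supremum over all matrices of the ratio of Greedy at $k$ is $\mathrm{Had}(k)$.*

**Proof.** Let $d_i$ be the distance of the $i$th Greedy column from $\mathrm{span}(S_{i-1})$. No column is farther from this span. Hence, in Lemma 3, the entries in row $i$ of $M$ have modulus at most $d_i$. This gives $\mathrm{Vol}(W)\le\mathrm{Had}(k)\,d_1\cdots d_k=\mathrm{Had}(k)\mathrm{Vol}(S_k)$.

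For the converse we use the construction of [5] with a steeper scaling. Let $Y$ attain $\mathrm{Had}(k)$, let $D=\mathrm{diag}(1,\delta,\dots,\delta^{k-1})$, and let $A=[\,D\mid\sqrt{1-\delta^2}\,DY\,]$. Once the first $i-1$ columns of $D$ are chosen, every column of the second block has residual norm less than $\delta^{i-1}$. So Greedy selects $D$, and its ratio is at least $(1-\delta^2)^{k/2}\mathrm{Had}(k)$. Let $\delta\to0$. □

The first values of $\mathrm{Had}(k)$ are $1,2,4,16$. Thus the conjecture of [2] holds for $k\le3$ and first fails at $k=4$.

### 2.2. Lower bound for every order

Put $c=\frac12+H(\frac15)+\frac3{10}H(\frac23)=1.1913\ldots$, so that $e^{c/2}>1.814$.

**Theorem 5.** *Let $f$ be a function such that every matrix has a random order with $\mathbb E\ell_k\le f(k)$ for all $k$ up to its rank. Then $\limsup_{k\to\infty}f(k)/k\ge c$.*

Our matrix contains one good set of each size, and these sets are in random position relative to each other. We first bound its minors by combinatorial quantities, and then average the bounds over $k$.

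Fix a large $N$, and identify $\mathbb R^L$ with the span of the first $L$ coordinates of $\mathbb R^N$. For $L=1,\dots,N$, let $O_L$ be independent Haar distributed $L\times L$ orthogonal matrices. The columns of $L^{1/4}O_L$, viewed in $\mathbb R^N$, are said to have *type* $L$. Together they form a matrix $G$ of rank $N$ with at most $N^2$ columns.

For a sequence $C=(g_1,\dots,g_k)$ of distinct columns of $G$, let $\Delta(C)$ be the squared determinant of its first $k$ rows. The $k$ columns of type $k$ have $\Delta=k^{k/2}$.

Let $L_t$ be the type of $g_t$. Among $g_1,\dots,g_{t-1}$, let $\nu_t$ have type $L_t$ and let $a_t$ have smaller type. Put $d_t=L_t-\nu_t-a_t$, and call $C$ *admissible* if every $d_t\ge1$. A linearly independent sequence is admissible, since it has at most $L$ columns of type at most $L$. Finally, let $p=\lceil\ln^2N\rceil$, $q=2p$ and $D_t=d_t+q$, and define, for $k\ge t$,

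$$\phi_t(k)=\ln\frac{D_t+a_t}{\min(k-t+1+q,\;D_t)}+\frac12\ln\frac k{L_t}.$$

**Lemma 6.** *There is a choice of $O_1,\dots,O_N$ for which every admissible sequence $C$, of every length $k\le N$, satisfies*

$$\ln\frac{k^{k/2}}{\Delta(C)}\ge\sum_{t=1}^k\phi_t(k)-\frac{3k}{\ln N}.$$

**Proof.** Fix the column indices of $C$ and reveal the columns one at a time. Let $\Pi_t$ be the orthogonal projection of $\mathbb R^N$ onto $\mathbb R^k\cap\{g_1,\dots,g_{t-1}\}^\perp$. Gram–Schmidt orthogonalization gives $\Delta(C)=\prod_t\|\Pi_tg_t\|^2$.

Suppose that the first $t-1$ factors are non-zero. Then $\Pi_t$ has rank $k-t+1$. It also annihilates $\nu_t+a_t$ linearly independent vectors of $\mathbb R^{L_t}$. Its restriction to $\mathbb R^{L_t}$ therefore has rank at most $j=\min(k-t+1,d_t)$.

Given the earlier columns, $L_t^{-1/4}g_t$ is uniform on the unit sphere of a subspace of $\mathbb R^{L_t}$ of dimension $L_t-\nu_t=d_t+a_t$. On this subspace $\Pi_t$ is a contraction of rank at most $j$. So $L_t^{-1/2}\|\Pi_tg_t\|^2$ is at most the sum of $j$ squared coordinates of a uniform unit vector in dimension $d_t+a_t$. The $p$th moment of that sum is

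$$\prod_{i=0}^{p-1}\frac{j+2i}{d_t+a_t+2i}\le\Big(\frac{j+q}{D_t+a_t}\Big)^p.$$

Multiplying over $t$, we get $\mathbb E\Delta(C)^p\le\big(k^{k/2}e^{-\sum_t\phi_t(k)}\big)^p$. By Markov's inequality, the claim fails for $C$ with probability at most $e^{-3kp/\ln N}\le N^{-3k}$. There are at most $N^{2k}$ sequences of length $k$, and $\sum_{k\ge1}N^{-k}<1$. □

**Lemma 7.** *Uniformly over all orders of $G$, as $N\to\infty$,*

$$\sum_{t=1}^N\sum_{k=t}^\infty\frac{\phi_t(k)}{k(k+1)}\ge(c-o(1))\ln N.\tag{2}$$

**Proof.** The inner sum equals $\int_0^\infty\phi_t(\lfloor t+z\rfloor)(t+z)^{-2}dz$. For $k=\lfloor t+z\rfloor$ we have

$$\ln k\ge\ln(t+z)-\frac1t,\qquad \min(k-t+1+q,D_t)\le\min(z,D_t)\Big(1+\frac{q+1}z\Big).$$

Since $\sum_{t\ge1}(t+z)^{-2}\le2/(1+z)$, the term $1/t$ and the factor $1+(q+1)/z$ cause a total error of at most

$$\sum_{t\ge1}\frac1{t^2}+\int_0^\infty\ln\Big(1+\frac{q+1}z\Big)\frac{2\,dz}{1+z}=O(\ln^2q)=o(\ln N).$$

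Integration by parts gives

$$\int_0^\infty\frac{\ln(t+z)}{(t+z)^2}dz=\frac{1+\ln t}t,\qquad\int_0^\infty\frac{\ln\min(z,D_t)}{(t+z)^2}dz=\frac1t\ln\frac{tD_t}{t+D_t}.$$

Hence the left side of (2) is at least

$$\sum_{t=1}^N\frac1t\Big[\ln\Big(1+\frac{a_t}{D_t}\Big)+\ln\Big(1+\frac{D_t}t\Big)+\frac12+\frac12\ln\frac t{L_t}\Big]-o(\ln N).$$

Put $x_t=(a_t+1)/D_t$ and $y_t=D_t/t$. We have $L_t\le t+D_t$ and $\ln(1+a_t/D_t)\ge\ln(1+x_t)-1/q$. So the last expression is at least

$$\sum_{t=1}^N\frac1t\Big[\frac12+\ln(1+x_t)+\frac12\ln(1+y_t)\Big]-o(\ln N).\tag{3}$$

We next show that $x_t$ and $y_t$ cannot both be small on average. Let $Z$ be the sum of $1/(tt')$ over all pairs $t<t'\le N$ with $L_{t'}\le L_t$. We estimate $Z$ in two ways.

The order has at most $L_t$ columns of type at most $L_t$. So position $t$ is the earlier member of fewer than $d_t$ pairs, and the reciprocals of its partners in these pairs sum to at most $\ln(1+y_t)$.

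Position $t$ is the later member of exactly $t-1-a_t$ pairs. The reciprocals of its partners in these pairs sum to at least $\sum_{i=a_t+1}^{t-1}1/i\ge-\ln(x_ty_t)$. Comparing the two estimates of $Z$ gives

$$\sum_{t=1}^N\frac1t\ln\big(x_ty_t(1+y_t)\big)\ge0.\tag{4}$$

Subtract one fifth of the left side of (4) from (3). The bracket becomes

$$\frac12+\Big[\ln(1+x_t)-\frac15\ln x_t\Big]+\frac3{10}\Big[\ln(1+y_t)-\frac23\ln y_t\Big].$$

The weighted AM–GM inequality says that $\ln(1+x)-\lambda\ln x\ge H(\lambda)$ for $x>0$ and $0<\lambda<1$. So this expression is at least $c$, and (2) follows. □

**Proof of Theorem 5.** Suppose not. Then $f(k)\le c'k+O(1)$ for some $0<c'<c$. Take $G$ from Lemma 6 and put $A_\delta=\mathrm{diag}(1,\delta,\dots,\delta^{N-1})G$. If $C_\delta$ consists of the $k$ columns of $A_\delta$ corresponding to $C$, the Cauchy–Binet formula gives

$$\lim_{\delta\to0}\delta^{-k(k-1)}\mathrm{Vol}(C_\delta)^2=\Delta(C).\tag{5}$$

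Thus every fixed order has $\liminf_{\delta\to0}\ell_k\ge\ln(k^{k/2}/\Delta(S_k))$.

For each $\delta$, take the random order promised for $A_\delta$. There are finitely many orders, so these distributions converge along some sequence $\delta\to0$. As $\ell_k\ge0$, Fatou's lemma shows that the limit distribution satisfies $\mathbb E\ln(k^{k/2}/\Delta(S_k))\le f(k)$ for $k\le N$.

Let $\Lambda(k)=\sum_{t\le\min(k,N)}\phi_t(k)$. For $k\le N$, Lemma 6 gives $\mathbb E\Lambda(k)\le f(k)+3k/\ln N$. For $k>N$, the definition of $\phi_t$ gives $\Lambda(k)\le\Lambda(N)+\frac N2\ln(k/N)$. Therefore

$$\mathbb E\sum_{k\ge1}\frac{\Lambda(k)}{k(k+1)}\le c'\ln N+O(1),$$

where the terms with $k>N$ contribute at most a constant. This contradicts Lemma 7 for large $N$. □

## 3. Orders with ratio $2^{O(k)}$

The algorithm extends the current prefix by about one third in each phase. It selects the new columns together, and then arranges them by a procedure Halve, described in Lemma 9.

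> **Algorithm 1**
>
> $S\leftarrow$ the empty sequence
>
> **while** $|S|<R$ **do**
>
> &emsp; $L\leftarrow\min(\lfloor|S|/3\rfloor+1,\;R-|S|)$
>
> &emsp; $B\leftarrow$ the $L$ columns of $A/S$ given by Theorem 1
>
> &emsp; Arrange $B$ by Halve and append the corresponding columns of $A$ to $S$
>
> **endwhile**

### 3.1. Approximation ratio of the algorithm

**Theorem 8.** *Every matrix has an order with $\mathrm{Vol}(S_k)\ge8^{-k}OPT_k$ for all $k\le R$. For rational matrices, Algorithm 1 computes such an order in deterministic polynomial time.*

We need two lemmas. The first handles the values of $k$ that fall inside a phase.

**Lemma 9.** *Any $L$ linearly independent rational vectors $X$ can be arranged in polynomial time so that, for every $r\le L$, the first $r$ have squared volume at least $4^{-(L-1)}P_r(X)$.*

**Proof.** We define Halve recursively, the case $L=1$ being trivial. Let $l=\lfloor L/2\rfloor$. The sum of $\mathrm{Vol}(U)^2$ over the $l$-subsets of $X$ is the $l$th elementary symmetric function of the squared singular values, so it is at least $P_l(X)$. Since $\binom Ll\le2^{L-1}$, any $U$ whose squared volume is at least the average satisfies

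$$\mathrm{Vol}(U)^2\ge2^{-(L-1)}P_l(X).$$

We find such a $U$ by conditional expectations, as in [4]. The required sums are computable: the sum over all $U\supseteq J$ is $\mathrm{Vol}(J)^2$ times a coefficient, up to sign, of the characteristic polynomial of the Gram matrix of $X/J$.

Halve lists $U$ first, arranged recursively. It then lists the remaining vectors according to the recursive arrangement of $(X\setminus U)/U$.

If $r\le l$, then $\sigma_i(U)\le\sigma_i(X)$ gives

$$\frac{P_r(U)}{P_r(X)}\ge\frac{P_l(U)}{P_l(X)}\ge2^{-(L-1)}.$$

If $r>l$, then (1) gives $\mathrm{Vol}(U)^2P_{r-l}(X/U)\ge2^{-(L-1)}P_r(X)$. Each part has at most $(L+1)/2$ vectors. By induction, the relevant recursive call loses a further factor of at most $4^{(L-1)/2}=2^{L-1}$. □

**Lemma 10.** *Let the $b$ columns of $X$ lie in an origin-centered ellipsoid with semi-axes $\alpha_1\ge\cdots\ge\alpha_d>0$. For $0\le r<t\le\min(b,d)$,*

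$$\prod_{i=r+1}^t\sigma_i(X)^2\le\Big(\frac b{t-r}\Big)^{t-r}\prod_{i=r+1}^t\alpha_i^2.$$

**Proof.** In coordinates along the axes, $X=\mathrm{diag}(\alpha)Y$ with $\|Y\|_F^2\le b$. Let $D$ be $\mathrm{diag}(\alpha)$ with its first $r$ diagonal entries replaced by zero. As $X-DY$ has rank at most $r$, the left side is at most $P_{t-r}(DY)\le P_{t-r}(D)P_{t-r}(Y)$. The AM–GM inequality bounds $P_{t-r}(Y)$ by $(b/(t-r))^{t-r}$. □

**Proof of Theorem 8.** Let $A$ be rational. Every matrix used by the algorithm consists of columns of $A$ projected away from other columns of $A$, so it has polynomial bit length. Hence the running time is polynomial.

Let phase $j$ select the block $B_j$ of size $L_j$, and put $s_j=L_1+\dots+L_j$. Fix $k$, and suppose that the $k$th column is appended in phase $p+1$. Write $s=s_p$, $L=L_{p+1}$, $B=B_{p+1}$ and $k=s+r$, where $1\le r\le L$.

Take $W$ of volume $OPT_k$ and the matrix $M$ of Lemma 3. Split the rows of $M$ into consecutive groups $M_1,\dots,M_{p+1}$ of sizes $L_1,\dots,L_p,r$. Fischer's inequality gives

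$$OPT_k^2=\det(MM^T)\le\prod_{j=1}^{p+1}\det(M_jM_j^T).$$

The vectors $u_i$ of group $j$ are orthogonal to $S_{s_{j-1}}$. Thus the singular values of $M_j$ are at most those of $W/S_{s_{j-1}}$, whose $k$ columns lie in the ellipsoid of phase $j$. For $j\le p$, Lemma 10 and Theorem 1 give

$$\det(M_jM_j^T)\le(ek/L_j)^{L_j}\,\mathrm{Vol}(B_j)^2.$$

Let $\alpha_i$ be the semi-axes in phase $p+1$. In the same way, the last factor is at most $(k/r)^r\alpha_1^2\cdots\alpha_r^2$. Lemma 10, applied to $B$, also gives

$$\prod_{i=r+1}^L\sigma_i(B)^2\le e^r\prod_{i=r+1}^L\alpha_i^2,$$

because $(L/(L-r))^{L-r}\le e^r$; the case $r=L$ is trivial. Dividing the bound of Theorem 1 by this one, we get $P_r(B)\ge e^{-(L-1)-r}\alpha_1^2\cdots\alpha_r^2$. So Lemma 9 yields

$$\mathrm{Vol}(S_k)^2\ge(4e)^{-(L-1)}e^{-r}\alpha_1^2\cdots\alpha_r^2\prod_{j\le p}\mathrm{Vol}(B_j)^2.$$

Combining these estimates,

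$$\ell_k\le k+\sum_{j\le p}L_j\ln\frac s{L_j}+kH(r/k)+(L-1)\ln(4e).\tag{6}$$

By telescoping, the sum in (6) equals $\sum_{j\le p}s_jH(L_j/s_j)$. None of the first $p$ phases is the last, so $L_j/s_j\ge1/4$. Since $H(x)/x$ is decreasing, the sum is at most $4H(1/4)s<2.25s$. Next,

$$kH(r/k)\le r\ln16+s\ln(16/15)\le2.78r+0.07s.$$

Finally, $L-1\le s/3$ gives $(L-1)\ln(4e)\le0.8s$. Hence

$$\ell_k\le k+3.12s+2.78r\le4.12k<2k\ln8.$$

If $A$ is real, rotate it so that it has $R$ rows and approximate it by rational matrices. Some order is returned for infinitely many of them, and its guarantee passes to the limit. □

### 3.2. A random order with a smaller base

**Theorem 11.** *Every matrix has a random order with $\mathbb E\ell_k\le\pi^2k/6$ for all $k\le R$.*

We will draw columns from optimal sets of increasing sizes. The resulting bound involves the singular values of these sets, and we choose the sizes at random so that these terms cancel. The first lemma uses the determinantal chain that also appears in [13].

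Put $h(b,j)=bH(j/b)$ for $0\le j\le b$, with $h(0,0)=0$. This function is concave and positively homogeneous, hence superadditive. For integers, $\ln\binom bj\le h(b,j)$.

**Lemma 12.** *A matrix $X$ with $b$ columns has a random order whose prefixes $U_j$ satisfy*

$$\mathbb E\ln\mathrm{Vol}(U_j)^2\ge\ln P_j(X)-h(b,j)\qquad\text{for all }j\le\operatorname{rank}X.$$

**Proof.** Fix a singular value decomposition, and let $\pi_j$ be the determinantal measure of the span of the first $j$ right singular vectors. Joining the couplings of Theorem 2 gives a random chain $U_1\subset U_2\subset\cdots$ with $U_j\sim\pi_j$. Projecting onto the first $j$ left singular vectors shows that $\mathrm{Vol}(U_j)^2\ge P_j(X)\pi_j(U_j)>0$. The entropy $-\mathbb E\ln\pi_j(U_j)$ is at most $\ln\binom bj$. □

Let $T_b$ be a set of $b$ columns of volume $OPT_b$. For $k\le b$, define

$$F_b(k)=\ln P_k(T_b),\qquad\Gamma(b,k)=F_b(k)-F_k(k).$$

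Note that $F_b(0)=0$ and $F_k(k)=\ln OPT_k^2$.

**Lemma 13.** *For any sequence of integers $0=b_0\le b_1\le\cdots$ that is eventually equal to $R$, there is a random order such that, whenever $b_{J-1}\le k\le b_J$,*

$$\mathbb E\ell_k\le\sum_{j=1}^{J-1}\Gamma(b_{j+1},b_j)-\Gamma(b_J,k)+\sum_{j=0}^{J-1}h\big(b_{j+1},\,\min(b_{j+1},k)-b_j\big).\tag{7}$$

**Proof.** Suppose that a prefix $S$ of size $b_j$ has been built. The matrix $T_{b_{j+1}}/S$ has $b_{j+1}$ columns and rank at least $b_{j+1}-b_j$. Order it by Lemma 12 and append the columns of $A$ corresponding to the first $b_{j+1}-b_j$ positions. Whatever $S$ is, (1) shows that the first $i$ of these columns add at least

$$F_{b_{j+1}}(b_j+i)-F_{b_{j+1}}(b_j)-h(b_{j+1},i)$$

to the expected logarithm of the squared volume. Take $i=\min(b_{j+1},k)-b_j$, sum over $0\le j<J$, and subtract the result from $F_k(k)$. □

**Lemma 14.** *For any positive weights $w_1,\dots,w_R$ with sum $1$, some order satisfies*

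$$\sum_kw_k\ell_k\le\frac{\pi^2}6K,\qquad\text{where }K=\sum_kw_kk.$$

**Proof.** Let $\kappa$ be the non-increasing step function on $(0,\infty)$ that takes the value $k$ on an interval of length $w_k$ and vanishes on $[1,\infty)$. Its integral is $K$.

Let $x_0=1$, draw $x_{j+1}$ uniformly from $(0,x_j)$, and put $b_j=\kappa(x_j)$. Almost surely this sequence reaches $R$. Independently draw $y$ uniformly from $(0,1)$ and put $k=\kappa(y)$, so that $k$ has distribution $w$. Let $J$ be the first index with $x_J<y$. Then $b_{J-1}\le k\le b_J$. It suffices to bound the mean of the right side of (7) by $\pi^2K/6$.

The points $-\ln x_j$, $j\ge1$, form a Poisson process of rate $1$. So the points $x_j$ have intensity $dx/x$. We have $j<J$ exactly when $y\le x_j$, and given $x_j$ this has probability $x_j$. Thus, for every bounded measurable $\psi$,

$$\mathbb E\sum_{j=1}^{J-1}\psi(x_j)=\int_0^1\psi(x)\,dx.\tag{8}$$

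Below, $\xi$ and $\zeta$ are independent and uniform on $(0,1)$, and $\theta=\max(\xi,\zeta)$.

*The terms involving $\Gamma$.* Put $g(x)=\mathbb E\,\Gamma(\kappa(\xi x),\kappa(x))$. By (8), the first sum in (7) has mean $\int_0^1g$. Given $y$, the point $x_J$ is uniform on $(0,y)$. So $\Gamma(b_J,k)$ also has mean $\int_0^1g$, and the two cancel.

*The terms involving $h$.* For $x>0$, put

$$\eta(x)=\mathbb E\,h\big(\kappa(\xi x),\,\kappa(\theta x)-\kappa(x)\big).$$

Given $x_j=x$ and $y\le x$, the points $x_{j+1}$ and $y$ are independent and uniform on $(0,x)$. The $j$th term of the last sum in (7) then has mean $\eta(x)$. By (8), that sum has mean $\eta(1)+\int_0^1\eta$, where $\eta(1)$ accounts for $j=0$.

For $x>1$, the random variable defining $\eta(x)$ vanishes unless $\theta x<1$. This event has probability $x^{-2}$, and conditioned on it, $\xi x$ and $\zeta x$ are independent and uniform on $(0,1)$. Hence $\eta(x)=\eta(1)/x^2$, and the mean we need equals $\int_0^\infty\eta$.

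For fixed $\xi$ and $\zeta$, the integral over $x$ is a finite sum. Superadditivity and homogeneity of $h$ therefore give

$$\int_0^\infty\eta(x)\,dx\le\mathbb E\,h\Big(\frac K\xi,\frac K\theta-K\Big)=K\,\mathbb E\Big[\frac1\xi H\Big(\frac\xi\theta-\xi\Big)\Big].$$

The region $\zeta\le\xi$ contributes $\int_0^1H(z)\,dz$ to the last expectation. In the region $\xi<\zeta$, substituting $z=\xi(1-\zeta)/\zeta$ gives

$$\int_0^1\int_0^{1-\zeta}\frac{H(z)}z\,dz\,d\zeta=\int_0^1(1-z)\frac{H(z)}z\,dz.$$

The two contributions add up to

$$\int_0^1\frac{H(z)}z\,dz=\int_0^1\Big(\ln\frac{1-z}z-\frac{\ln(1-z)}z\Big)dz=\frac{\pi^2}6.\qquad\square$$

**Proof of Theorem 11.** Consider the finite zero-sum game in which one player picks an order, the other picks $k\le R$, and the first pays $\ell_k-\pi^2k/6$. By Lemma 14 and continuity, every mixed strategy of the second player has a response with expected payment at most $0$. By the minimax theorem, some mixed strategy of the first player has expected payment at most $0$ against every $k$. □

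### 3.3. Leading minors and unit norm columns

Theorem 8 has a counterpart for Gaussian elimination with column interchanges.

**Corollary 15.** *The columns of a matrix $G$ of full row rank can be permuted so that, for every $k$, the leading $k\times k$ minor has modulus at least $8^{-k}$ times that of any $k\times k$ minor in the first $k$ rows.*

**Proof.** Apply Theorem 8 to $\mathrm{diag}(1,\delta,\delta^2,\dots)G$. One order works along a sequence $\delta\to0$, and (5) gives the claim. □

The problem MaxSubset($V$) of [2] asks for as many unit norm columns as possible with volume at least $V$. When the optimum is $k$ and $V=2^{-\Omega(k)}$, the guarantee given there is $\Omega(k/\log k)$ columns. Our order gives $\Omega(k)$ for all such $V$ at once. For a single $V$, this already follows from Theorem 1.

**Corollary 16.** *Let $A$ have unit norm columns, and let $OPT_k\ge V=2^{-\beta k}$. In the order of Theorem 8, the prefix of length $j=\lfloor\beta k/(\beta+3)\rfloor$ has volume at least $V$.*

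**Proof.** Run Greedy on $T_k$. Its successive distances are non-increasing, so $OPT_j\ge OPT_k^{j/k}$ (compare [2, Lemma 24]). Hence $\mathrm{Vol}(S_j)\ge2^{-(\beta+3)j}\ge V$. □

## 4. Discussion

The ratio $2^{\Theta(k\log k)}$ of Greedy is not forced by the requirement that its selections be nested. That requirement costs $2^{\Theta(k)}$, with a base strictly larger than the one achievable in polynomial time for a single $k$. The following questions remain open.

- What is the optimal base? We have placed it between $1.81$ and $2.28$ for random orders, and between $1.81$ and $8$ for deterministic ones. In particular, the ratio $2^{k-1}$ conjectured for Greedy in [2] may still be attained by another order.
- Does randomization lower the optimal base? By Lemma 14 a single order does well on any prescribed average over $k$, but it may do worse at individual values.
- Algorithm 1 solves $O(\log k)$ convex programs to produce its first $k$ columns, while Greedy needs $O(mnk)$ arithmetic operations. Can the ratio $2^{O(k)}$ be achieved at that cost?
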